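# On Learning Morphology from Ghost Imaging without Imaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghost cytometry classifies a cell from the waveform recorded by a single-pixel detector while the cell crosses a fixed random mask. If the waveform is too short for imaging, some very different images have identical waveforms. We prove that the unknown orientation of the cell repairs this loss. For cells $W$ pixels across, one mask with $W\,\mathrm{polylog}\,W$ columns works for all pairs of cells simultaneously: outside a small set of orientations of each cell, waveform distances equal image distances up to a small relative error. No sparsity or bound on the number of cells is assumed. Order $W$ readings are necessary, whereas imaging needs order $W^2$. For ghost imaging, we prove the corresponding theorem for every compact group of poses.

## 1 Introduction

In computational ghost imaging [2], an object is lit by a sequence of patterns $B_1,\dots,B_M$, and a detector records one number per pattern. For an $H\times W$ image $x$, the readings and their centered versions are

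$$
G_m(x)=\sum_{i,j}B_m(i,j)x(i,j),\qquad g_m(x)=G_m(x)-\frac1M\sum_{m'=1}^M G_{m'}(x). \tag{1}
$$

In *ghost cytometry* [3], the patterns are successive windows of one random binary mask, across which a cell flows. A classifier is applied directly to the waveform. Whether this waveform carries the morphology of the cell, or only gross features such as size and brightness, has been debated and tested experimentally [4, 5].

Sato [1] approached the question through random projections. He studied the distance between the waveforms of two images that are fixed before the mask is drawn. He also pointed out that the Frobenius distance is not invariant under rotations or shifts, and proposed sending a cell through the instrument repeatedly as a physical form of data augmentation.

Two questions remain. First, morphology is an image *up to pose*, and the pose is never observed. Second, a mask is fabricated once and must serve for every cell. A mask too short for imaging has a kernel, so no guarantee for fixed poses can hold for all cells.

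In this paper, we show that the first difficulty removes the second. Let $A$ be the normalized map from an object to its waveform, and let $\Pi$ map an object to its pixel image. A mask of length $W\,\mathrm{polylog}\,W$ has the following property with high probability. For **every** pair of objects $X,Y$, there are small sets $S,S'$ of rotations such that

$$
\|AkX-Ak'Y\|\approx\|\Pi kX-\Pi k'Y\|_{\mathrm F}\qquad\text{for all }k\notin S,\ k'\notin S'. \tag{2}
$$

The error is relative, however similar the objects are, and the objects may be chosen after seeing the mask. Thus the waveforms distinguish every two shapes and determine the distance between them up to a small relative error. The length is optimal up to logarithmic factors, and is about the square root of the length needed for imaging.

## 2 Related work

The Johnson–Lindenstrauss lemma [6] and its extension to manifolds [7] apply to a set of small complexity chosen independently of the projection. For a dense random matrix, they give (2) for a fixed pair of orbits. Restricted isometry theorems for random convolutions [8] and for measurements from group orbits [9] are uniform in the signal. They require sparsity, and the group element behind each measurement is known. Unlabeled sensing [10] allows an unknown order of measurements, and gives exact uniqueness for matrices with independent entries.

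The closest work on unknown poses is that of Tachella, Chen and Davies [11]. They showed that identifying an invariant signal set requires $M\ge\mu$, where $\mu$ is the largest ratio of multiplicity to dimension among the irreducible representations. For cyclic groups, they showed that a generic matrix identifies a given $s$-dimensional invariant set if $M>2s+\mu+1$. Our lower bound is theirs. Our upper bounds are nearly isometric, hold for all orbits at once, and apply to a sliding binary mask. Orbit recovery from projected observations has also been studied through moments [12, 13, 14], with an emphasis on generic signals and high noise.

Max filters and sorted coorbits [15, 16] map orbit spaces into Euclidean space. With a Euclidean target, distortion close to one is impossible in general [17]. Our target is a space of waveform distributions, which avoids this obstruction.

The proof adapts two existing ideas. Decoupling followed by chaining in an operator norm is the approach of Krahmer, Mendelson and Rauhut [8]. Controlling translates of a random walk by its entropy increments is due to Erschler and Karlsson [18] and Benjamini et al. [19]. Ozawa [20] applied it to cocycles, in a form close to the one we need. We use it to convert additive errors into relative errors.

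## 3 Analysis

We first set up the model and recall the tools. We then state the lemmas leading to the main results, Theorems 3.12 and 3.14. All proofs are in the appendices. The letters $C,c$ denote positive absolute constants. For a random variable $Z$, we write $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$.

### 3.1 Motivations and preliminary theorems

**Definition 3.1 (Objects and poses).** Objects form a Euclidean space $V$ of dimension $n\ge1$. Poses form a compact metrizable group $K$ acting continuously on $V$ by orthogonal maps. We write $dk$ for Haar probability measure and $|S|$ for the measure of $S\subset K$. The *shape distance* is

$$d(X,Y)=\min_{k\in K}\|X-kY\|.$$

Images are given by a linear map $\Pi:V\to\mathbb R^{H\times W}$ such that, for some $0\le\eta\le1/2$,

$$(1-\eta)\|X\|^2\le\|\Pi X\|_{\mathrm F}^2\le\|X\|^2 .$$

We fix $N$ with $|\{k:\|k-I\|\le1/2\}|\ge1/N$, where the norm is the operator norm on $V$. For a finite group, one can take $N$ to be its order.

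**Definition 3.2 (Masks).** A mask assigns independent Bernoulli($q$) variables $B(v)$ to *sites* $v$, where $0<q\le1/2$. The entry $B_m(i,j)$ in (1) is the value at the site on which pixel $(i,j)$ lies at reading $m$.

- In *ghost imaging*, this site is $(m,i,j)$. We put $\tau=1$.
- In *ghost cytometry*, it is $(i,j+m-1)$, so the mask has $M+W-1$ columns. We put $\tau=W$.

The *waveform* of $X$ is $AX=g(\Pi X)/\sqrt{Mq(1-q)}\in\mathbb R^M$. For a failure probability $\delta\in(0,1)$, we put

$$L=\log(eNHWM/\delta).$$

**Definition 3.3 (Distortion).** A *coupling* is a probability measure $\pi$ on $K\times K$ with both marginals equal to Haar measure. Define

$$
\mathcal E(A)=\sup_{X,Y\in V}\ \sup_\pi\int\left|\frac{\|AkX-Ak'Y\|^2}{\|\Pi kX-\Pi k'Y\|_{\mathrm F}^2}-1\right|d\pi(k,k'),
$$

where the integrand is zero if $kX=k'Y$.

Thus an adversary who knows the mask chooses two objects and matches their poses in the least favorable way. A small value of $\mathcal E(A)$ implies (2), as shown in Corollary 3.15.

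There are two obstacles to bounding it. The supremum runs over a space whose dimension far exceeds $M$. Also, $kX-k'Y$ can be much shorter than $X$ and $Y$, so a uniform additive estimate is not enough. We use the following known results.

**Theorem 3.4 (Gaussian estimates [21, 22, 23]).** Let $\gamma$ be a standard Gaussian vector.

(a) If $F$ is $b$-Lipschitz, then $\operatorname{Var}F(\gamma)\le b^2$ and $\mathbb P[F(\gamma)>\mathbb EF(\gamma)+u]\le e^{-u^2/(2b^2)}$.

(b) For any seminorm $\|\cdot\|_*$, the Euclidean unit ball contains a $u$-net in that seminorm whose log-cardinality is at most $C(\mathbb E\|\gamma\|_*/u)^2$.

(c) If $S_i$ are $d_1\times d_2$ matrices with $\|\sum S_iS_i^\top\|,\|\sum S_i^\top S_i\|\le\sigma^2$, then $\mathbb E\|\sum\gamma_iS_i\|\le\sigma\sqrt{2\log(d_1+d_2)}$.

**Theorem 3.5 (Matrix Bernstein inequality [23]).** Let $Z_v$ be independent centered symmetric $d_1\times d_1$ matrices with $\|Z_v\|\le R$ and $\|\sum\mathbb EZ_v^2\|\le s^2$. For $p\ge1$,

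$$\Big\|\,\big\|\textstyle\sum Z_v\big\|\,\Big\|_p\le C\big(s\sqrt{p+\log d_1}+R(p+\log d_1)\big).$$

**Theorem 3.6 (Decoupling [24, Chapter 8]).** Let $\xi_v$ be independent, centered and bounded. Let $\xi'$ be a copy of $\xi$ and let $\gamma,\gamma'$ be standard Gaussian, all four independent. For vectors $x_{vv'}$ in a finite-dimensional seminormed space and $p\ge1$,

$$
\Big\|\,\Big\|\sum_{v\ne v'}\xi_v\xi_{v'}x_{vv'}\Big\|\,\Big\|_p\le C\,\Big\|\,\Big\|\sum_{v,v'}\gamma_v\xi_v\,\gamma'_{v'}\xi'_{v'}\,x_{vv'}\Big\|\,\Big\|_p .
$$

This is the usual decoupling inequality, followed by Gaussian symmetrization in each variable.

**Theorem 3.7 (Kellerer [25]).** For a Borel set $O\subset K\times K$, the supremum of $\pi(O)$ over couplings equals the infimum of $|S|+|S'|$ over Borel sets with $O\subset(S\times K)\cup(K\times S')$.

### 3.2 Analysis of Posed Objects in Ghost Imaging

The three lemmas of this subsection apply to both kinds of mask. For a site $v$, define $C_v:\mathbb R^{H\times W}\to\mathbb R^M$ by letting $(C_vx)_m$ be the value of the pixel lying on $v$ at reading $m$, or zero if there is none.

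**Definition 3.8 (Overlap).** The overlap $\chi$ is the least number such that, for all $f\in L^2(K;\mathbb R^M)$,

$$\sum_v\Big\|\int k^{-1}\Pi^\top C_v^\top f(k)\,dk\Big\|^2\le\chi\int\|f(k)\|^2dk .$$

Given $X,Y$ and $\omega=(k,k')$, let $z_\omega$ be the unit vector in the direction of $kX-k'Y$, or zero if that difference vanishes. For an operator $T$ on $V$, define the seminorm

$$\|T\|_K=\sup_{X,Y,\pi}\int|\langle z_\omega,Tz_\omega\rangle|\,d\pi(\omega)\le\|T\|.$$

The first lemma builds almost all the vectors $z_\omega$ from poses of one family of objects with bounded total energy. Its constants do not depend on how close $X$ and $Y$ are.

**Lemma 3.9 (Representation).** Let $d(X,Y)>0$, let $\pi$ be a coupling, and let $\zeta>0$. There exist a set $\mathcal G$ with $\pi(\mathcal G)\ge1-\zeta$, a $\sigma$-finite parameter space with measure $dt$, and measurable families of vectors $E_t\in V$, functions $\varphi_t^\omega$ on $K$ and probability densities $P_t^\omega$ on $K$, such that:

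(a) $\int\|E_t\|^2dt\le36$;

(b) $1/2\le P_t^\omega\le N$, and $\int P_t^\omega(y)\,d\pi(\omega)=1$ for all $t,y$;

(c) for every $\omega\in\mathcal G$,

$$z_\omega=\iint\varphi_t^\omega(y)\,yE_t\,dy\,dt,\qquad\iint\frac{\varphi_t^\omega(y)^2}{P_t^\omega(y)}\,dy\,dt\le10L .$$

Call a family of linear maps $D_v:V\to\mathbb R^M$, indexed by the sites, *$\sigma$-regular* if for all $X$, $b$ and $f$,

$$
\sum_v\|D_vX\|^2\le\|X\|^2,\qquad\Big\|\sum_vb_vD_v\Big\|_{\mathrm F}\le\sigma\|b\|,\qquad\sum_v\Big\|\int k^{-1}D_v^\top f(k)\,dk\Big\|^2\le\sigma^2\|f\|_{L^2}^2. \tag{3}
$$

**Lemma 3.10 (Two independent masks).** Let $(D_v)$ and $(D'_v)$ be $\sigma$-regular, with $\sigma\sqrt L\le1$. Put $\mathbf D=\sum\gamma_vD_v$ and $\mathbf D'=\sum\gamma'_vD'_v$, where $\gamma,\gamma'$ are independent standard Gaussian vectors. Then

$$\big\|\,\|\mathbf D^\top\mathbf D'\|_K\big\|_L\le C\sigma L^{7/2}.$$

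**Lemma 3.11 (Binary masks).** Let $0<\epsilon\le1$. For either kind of mask, if

$$M\ge C\epsilon^{-2}L^7\Big(\chi+\frac{\tau+L}{q}\Big),$$

then $\mathcal E(A)\le\epsilon$ with probability at least $1-\delta$.

Suppose the complexification of $V$ contains the $i$-th irreducible representation of $K$, of dimension $d_i$, with multiplicity $m_i$. Put $\mu=\max_im_i/d_i$.

**Theorem 3.12.** Let $0<\epsilon\le1$. In ghost imaging, if

$$M\ge C\epsilon^{-2}L^8\,(\mu+1/q),$$

then $\mathcal E(A)\le\epsilon$ with probability at least $1-\delta$. Conversely, if $M<\mu$, every linear map $A:V\to\mathbb R^M$ annihilates all poses of some nonzero object, so $\mathcal E(A)\ge1$.

**Remark 1.** Take all $H\times W$ images, with $\Pi=I$, and let $K$ be the group of cyclic shifts in both directions. Then $\mu=1$ and $N=HW$. For fixed $q$ and $\epsilon$, polylogarithmically many patterns therefore suffice for all pairs of images.

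The term $1/q$ is needed in this example. A given pixel is never lit with probability $(1-q)^M$. Taking $X$ to be one pixel and $Y=0$ gives $\mathbb E\,\mathcal E(A)\ge(1-q)^M$.

### 3.3 Analysis of Posed Objects in Ghost Cytometry

Rotations do not preserve a pixel grid, so we model the cell in the continuum. Let $D\in\{2,3\}$, and divide a cube of side $W$ in $\mathbb R^D$ into unit pixels. They form $H=W^{D-1}$ rows of length $W$, parallel to the flow.

Fix a bandwidth $\Omega$ with $2\pi/W\le\Omega\le1$. Let $V$ be the span of the Dirichlet Laplace eigenfunctions of the inscribed ball with eigenvalue at most $\Omega^2$. We extend them by zero and use the $L^2$ norm. The group $K=SO(D)$ acts by rotation, and $\Pi$ integrates over pixels. By Weyl's law, $n\asymp(\Omega W)^D$.

The case $D=2$ is the planar setting of [1]. The case $D=3$ describes a solid cell crossing a pattern that is random in all three directions. In both cases the cell is centered and keeps its orientation during a pass.

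Each site is now used in up to $W$ readings, and $\mu$ is at least of order $\Omega W$. Paying for these two effects separately would give a length of order $W^2$. The next lemma shows that they do not multiply.

**Lemma 3.13 (Overlap of a sliding mask).** In this model, one can take $\eta=\Omega^2/\pi^2$ and $N=CW^3$. Moreover, $\chi\le CW\log(eW)$.

**Theorem 3.14.** Let $D\in\{2,3\}$ and $0<\epsilon\le1$. In ghost cytometry, if

$$M\ge\frac{C\,W}{q\,\epsilon^2}\,\log^8\frac{WM}{\delta},$$

then $\mathcal E(A)\le\epsilon$ with probability at least $1-\delta$. Conversely, if $M<\lfloor\Omega W/(2\pi)\rfloor$, every linear map $A:V\to\mathbb R^M$ annihilates all poses of some nonzero object.

**Remark 2.** Fix $q,\epsilon,\delta$ and $\Omega$. Recovering an arbitrary object from its waveform needs $M\ge n\asymp W^D$. Preserving morphology needs only $M=W$, up to logarithmic factors. The lower bound applies to every linear measurement, so a learned mask can save at most logarithmic factors for this guarantee. The exceptional poses in (2) cannot be removed, since $A$ has a kernel whenever $M<n$.

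### 3.4 Discussion

Let $\nu_X$ be the law of $AkX$ for a uniform pose $k$. Repeated passes of one cell sample this law. Write $\mathcal W_p$ for the Wasserstein distance.

For a labeled population $(X,\ell)\in V\times\{\pm1\}$ and a kernel $\kappa$ with reproducing kernel Hilbert space $\mathcal H_\kappa$, the optimal support vector machine objective is

$$R_\lambda(\kappa)=\inf_{f\in\mathcal H_\kappa}\mathbb E(1-\ell f(X))_++\lambda\|f\|^2 .$$

**Corollary 3.15 (Learning without imaging).** Suppose $\mathcal E(A)\le\epsilon\le1$.

(a) Let $X,Y\in V$, $0<t<1$ and $\beta>\epsilon/t$. There are sets $S,S'\subset K$ with $|S|+|S'|\le\beta$ such that, for all $k\notin S$ and $k'\notin S'$,

$$(1-t)\|\Pi kX-\Pi k'Y\|_{\mathrm F}^2\le\|AkX-Ak'Y\|^2\le(1+t)\|\Pi kX-\Pi k'Y\|_{\mathrm F}^2 .$$

(b) For all $X,Y\in V$,

$$(1-\epsilon)\sqrt{1-\eta}\;d(X,Y)\le\mathcal W_1(\nu_X,\nu_Y)\le\mathcal W_2(\nu_X,\nu_Y)\le(1+\epsilon)\,d(X,Y).$$

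(c) Let $\kappa_{\rm image}(X,Y)=e^{-a\|\Pi X-\Pi Y\|_{\mathrm F}^2}$ and $\kappa_{\rm ghost}(X,Y)=e^{-a\|AX-AY\|^2}$. For all $a,\lambda>0$ and every population invariant under $(X,\ell)\mapsto(kX,\ell)$,

$$|R_\lambda(\kappa_{\rm ghost})-R_\lambda(\kappa_{\rm image})|\le\epsilon/(4\lambda).$$

(d) In the planar model of Section 3.3, the empirical law $\hat\nu_X$ of $T$ independent passes satisfies $\mathbb E\,\mathcal W_1(\hat\nu_X,\nu_X)\le3W\|X\|/\sqrt T$.

By (a), a *single* pass distinguishes any two given shapes with error probability at most $\beta$. This remains true under arbitrary detector noise of norm less than $\frac12\sqrt{(1-t)(1-\eta)}\,d(X,Y)$. If the pose has a density bounded by $\Lambda$, the error probability is at most $\Lambda\beta$.

Parts (b) and (d) justify the physical augmentation proposed in [1]. An optimal assignment between the waveforms of two cells estimates their shape distance. It requires no image, no estimate of the poses and no knowledge of the realized mask. Part (c) shows that one mask serves for all pose-invariant classification problems and all kernel bandwidths.

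## 4 Conclusion

One sliding random mask of nearly linear length preserves the morphology of all cells simultaneously, and a sublinear number of readings cannot. In ghost imaging with fixed $q$ and $\epsilon$, the necessary number of patterns is $\max(\mu,1)$, up to factors polylogarithmic in $NHW$.

The results are asymptotic. We have not optimized the exponent $8$, and the bounds give no numerical guarantee at current image sizes. We do not know whether $W/q$ in Theorem 3.14 can be replaced by $W+1/q$. A solid cell under a pattern that is constant along the optical axis is not covered, because the imaging map is then far from an isometry.

## A Proof of Lemma 3.9

Choose $k_0$ attaining $d=d(X,Y)$. Replacing $Y$ by $k_0Y$ and $k'$ by $k'k_0^{-1}$, we may assume $\|X-Y\|=d$. Let $\lambda$ be the law of $r=k^{-1}k'$ under $\pi$, and put $\rho(r)=\|X-rY\|$. Then

$$z_\omega=k\,\frac{X-rY}{\rho(r)},\qquad\rho(r)\ge d,\qquad\|Y-rY\|\le2\rho(r). \tag{4}$$

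For a function $w$ on $K$, write $(rw)(y)=w(r^{-1}y)$.

A *scheme* consists of a parameter space, vectors $E_t$ satisfying (a), probability densities $p_t$ with values in $[1/2,N]$, and functions $\varphi_t(r,y)$ such that

$$\frac{X-rY}{\rho(r)}=\iint\varphi_t(r,y)\,yE_t\,dy\,dt\quad\text{for $\lambda$-almost every }r .$$

We also require that its *cost*

$$h(r)=\iint\frac{\varphi_t(r,y)^2}{p_t(y)+(rp_t)(y)}\,dy\,dt$$

belong to $L^1(\lambda)$. The set of costs is convex: take the disjoint union of two parameter spaces and multiply their measures by weights summing to one.

**Step 1: a scheme from a random walk.** Let $\psi$ be any bounded probability density with respect to $\lambda$. Define a finite measure and an operator by

$$\vartheta(dr)=\frac{1+\psi(r)}{2\rho(r)^2}\,\lambda(dr),\qquad\Delta=\int(2I-r-r^{-1})\,\vartheta(dr).$$

The operator $\Delta$ acts both on $V$ and on bounded Borel functions on $K$. On $V$ it is positive semidefinite, and (4) gives

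$$\langle Y,\Delta Y\rangle=\int\|Y-rY\|^2\,\vartheta(dr)\le4 .$$

Let $w_0$ be the uniform density on $\{k:\|k-I\|\le1/2\}$. Put $w_t=e^{-t\Delta}w_0$ and $p_t=(1+w_t)/2$. Since $w_t$ is an average of translates of $w_0$, it is a probability density bounded by $N$. Hence $1/2\le p_t\le N$.

Write $[w]=\int w(y)\,y\,dy$, an operator on $V$. We have $[rw]=r[w]$, so $[w_t]=e^{-t\Delta}[w_0]$. Also $\|[w_0]-I\|\le1/2$, so $\|[w_0]^{-1}\|\le2$. For $t>0$, set

$$E_t=2[w_0]^{-1}\Delta e^{-t\Delta}Y,\qquad\varphi_t(r,\cdot)=\frac{w_t-rw_t}{\rho(r)} .$$

If $Y_0$ is the projection of $Y$ onto $\ker\Delta$, then

$$\int_0^\infty\!\!\int\varphi_t(r,y)\,yE_t\,dy\,dt=\frac{I-r}{\rho(r)}\int_0^\infty2\Delta e^{-2t\Delta}Y\,dt=\frac{(I-r)(Y-Y_0)}{\rho(r)} .$$

Since $\int\|Y_0-rY_0\|^2\vartheta(dr)=0$, this equals $(Y-rY)/\rho(r)$ for $\lambda$-almost every $r$. Moreover,

$$\int_0^\infty\|E_t\|^2dt\le16\int_0^\infty\|\Delta e^{-t\Delta}Y\|^2dt=8\langle Y,\Delta Y\rangle\le32 .$$

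Add an atom of mass one at $t=0$, with $E_0=[w_0]^{-1}(X-Y)/d$ and $\varphi_0(r,\cdot)=(d/\rho(r))\,w_0$. It supplies the remaining term $(X-Y)/\rho(r)$. It adds at most $4$ to the energy, and at most $\int w_0^2/p_0\le2$ to the cost.

**Step 2: the average cost.** We use the inequality $(a-b)(\log a-\log b)\ge2(a-b)^2/(a+b)$ for $a,b>0$. It gives

$$
\begin{aligned}
-\frac{d}{dt}\int p_t\log p_t\,dy&=\iint(p_t-rp_t)(\log p_t-\log rp_t)\,dy\,\vartheta(dr)\\
&\ge2\iint\frac{(p_t-rp_t)^2}{p_t+rp_t}\,dy\,\vartheta(dr).
\end{aligned}
$$

The entropy $\int p_t\log p_t$ stays in $[0,\log N]$, and $\varphi_t(r,\cdot)=2(p_t-rp_t)/\rho(r)$ for $t>0$. Integration in $t$ yields

$$\int h\,\frac{1+\psi}{2}\,d\lambda\le2\log N+2\le2L .$$

Thus, for every $\psi$, there is a scheme with $\int h\psi\,d\lambda\le4L$.

**Step 3: a uniform cost.** We claim that the set of costs has distance zero in $L^1(\lambda)$ from the convex set $\{h:h\le4L\}$. Otherwise, the Hahn–Banach theorem gives a nonzero $\psi\in L^\infty(\lambda)$ with

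$$\inf_{\text{costs }h}\int h\psi\,d\lambda>\sup_{h\le4L}\int h\psi\,d\lambda .$$

Finiteness of the right side forces $\psi\ge0$. After normalizing $\int\psi\,d\lambda=1$, the right side is $4L$, which contradicts Step 2.

Hence some scheme has $\int(h-4L)_+d\lambda\le\zeta L$, and therefore $\lambda(h>5L)\le\zeta$. Let $\mathcal G$ consist of the pairs for which the representation holds and $h(k^{-1}k')\le5L$. Put

$$\varphi_t^\omega(y)=\varphi_t(k^{-1}k',k^{-1}y),\qquad P_t^\omega(y)=\tfrac12\big(p_t(k^{-1}y)+p_t(k'^{-1}y)\big).$$

Property (b) holds because $k$ and $k'$ are each Haar distributed. Property (c) follows from (4) and the substitution $y\mapsto ky$. ∎

## B Proof of Lemma 3.10

Let $\mathcal F\subset L^2(K;\mathbb R^M)$ consist of the functions whose coordinates are linear combinations of the matrix entries of $k$ on $V$. Since $n\le HW$, we have $\dim\mathcal F\le n^2M\le e^{2L}$. There are at most $HWM\le e^L$ sites.

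**Step 1: nets.** For $X\in V$, let $S_X$ map $b=(b_v)$ to the function $k\mapsto\sum_vb_vD_vkX$ in $\mathcal F$. Define $S'_X$ likewise, and put

$$\|X\|_*=\max(\|S_X\|,\|S'_X\|).$$

By (3), $\|X\|_*\le\sigma\|X\|$. For an orthonormal basis $(e_i)$ of $V$, (3) also gives

$$\sum_i\|S_{e_i}b\|^2=\Big\|\sum_vb_vD_v\Big\|_{\mathrm F}^2\le\sigma^2\|b\|^2,$$

$$\sum_i\|S_{e_i}^\top f\|^2=\sum_v\Big\|\int k^{-1}D_v^\top f(k)\,dk\Big\|^2\le\sigma^2\|f\|_{L^2}^2 .$$

By Theorem 3.4(c), a standard Gaussian vector in $V$ has expected $*$-norm at most $C\sigma\sqrt L$. By Theorem 3.4(b), the unit ball of $V$ contains a $\sigma2^{-j/2}$-net $\mathcal N_j$ in $\|\cdot\|_*$ with $\log\#\mathcal N_j\le C2^jL$. We take $\mathcal N_0=\{0\}$.

Let $J=\lceil\log_2n\rceil+1\le CL$. We claim that there are finite sets $\mathcal Z_1,\dots,\mathcal Z_J$ such that

$$\log\#\mathcal Z_j\le C2^jL,\qquad\|Z\|\le4\ \text{ and }\ \|Z\|_*\le3\sigma2^{-j/2}\quad(Z\in\mathcal Z_j), \tag{5}$$

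and such that the unit ball lies in $\sum_j\operatorname{conv}\mathcal Z_j$.

For $j<J$, take those differences of a point of $\mathcal N_j$ and a point of $\mathcal N_{j-1}$ that satisfy the last bound in (5). Telescoping the successive approximations to a vector in the unit ball leaves a remainder in

$$\mathcal R=\{Z:\|Z\|\le2,\ \|Z\|_*\le\sigma2^{-(J-1)/2}\}.$$

This symmetric convex body has a $1/2$-net, in its own norm, with at most $5^n$ points. Let $\mathcal Z_J$ be twice that net. Iterating the approximation gives $\mathcal R\subset\operatorname{conv}\mathcal Z_J$, and (5) holds. We treat the $\mathcal Z_j$ as disjoint index sets.

**Step 2: estimates on the nets.** For a net point $Z$, write

$$\mathbf DyZ=u_Z(y)+s_Z(y),$$

where $u_Z(y)$ is the point nearest to $\mathbf DyZ$ in the ball of radius $4$ about the origin. Define $u'_Z,s'_Z$ in the same way from $\mathbf D'$.

By (3), $\|\mathbf DyZ\|$ has mean at most $4$ and is $4\sigma$-Lipschitz in $\gamma$. Since $\|s_Z(y)\|=(\|\mathbf DyZ\|-4)_+$, the variance bound of Theorem 3.4(a) gives $\mathbb E\|s_Z\|_{L^2}\le4\sigma$. The map $\gamma\mapsto\|s_Z\|_{L^2}$ is $\|Z\|_*$-Lipschitz.

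For $Z\in\mathcal Z_j$ and $Z'\in\mathcal Z_l$ with $l\le j$, put

$$\alpha_{ZZ'}(y)=\Big(\int|\langle\mathbf DyZ,u'_{Z'}(y')\rangle|^{2L}dy'\Big)^{1/(2L)} .$$

Condition on $\gamma'$. Each inner product is then a centered Gaussian variable with standard deviation at most $16\sigma$. Jensen's inequality gives $\mathbb E_\gamma\|\alpha_{ZZ'}\|_{L^2}\le C\sigma\sqrt L$. The map $\gamma\mapsto\|\alpha_{ZZ'}\|_{L^2}$ is $4\|Z\|_*$-Lipschitz. Define $\alpha'_{ZZ'}$ by exchanging the roles of $\mathbf D$ and $\mathbf D'$.

Let $\Theta$ be the largest of the $L^2$ norms of all the functions $s_Z,s'_Z,\alpha_{ZZ'},\alpha'_{ZZ'}$. At most $\exp(C2^jL)$ of them have first index in $\mathcal Z_j$. By (5) and Theorem 3.4(a), each of these exceeds $(C+u)\sigma\sqrt L$ with probability at most $\exp(-2^jLu^2/288)$. Summing over $j$ gives

$$\mathbb P[\Theta>(C+u)\sigma\sqrt L]\le e^{-cu^2L}\qquad(u\ge C).$$

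Consequently,

$$\|\Theta\|_{2L}\le C\sigma\sqrt L. \tag{6}$$

**Step 3: all objects and couplings.** This step is deterministic. Fix $X,Y$ with $d(X,Y)>0$, a coupling $\pi$ and $\zeta>0$, and apply Lemma 3.9. Write

$$E_t=\|E_t\|\sum_j\sum_{Z\in\mathcal Z_j}c_{t,Z}Z,$$

where $c_{t,\cdot}$ is a probability vector on each $\mathcal Z_j$. Choosing the coefficients of least Euclidean norm makes them measurable in $t$. Put

$$m_Z=\int c_{t,Z}\|E_t\|^2dt,\qquad P_Z^\omega=\frac1{m_Z}\int c_{t,Z}\|E_t\|^2P_t^\omega\,dt,$$

omitting indices with $m_Z=0$. Then $\sum_{Z\in\mathcal Z_j}m_Z\le36$. Each $P_Z^\omega$ is a probability density bounded by $N$, with $\pi$-average equal to one.

For a bounded scalar or vector function $F$ on $\mathcal Z_j\times K$ and $\omega\in\mathcal G$, define

$$I_j(F)=\sum_{Z\in\mathcal Z_j}\iint c_{t,Z}\|E_t\|\,\varphi_t^\omega(y)F(Z,y)\,dy\,dt .$$

The Cauchy–Schwarz inequality and Lemma 3.9(c) give

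$$\|I_j(F)\|^2\le10L\sum_{Z\in\mathcal Z_j}m_Z\int P_Z^\omega(y)\|F(Z,y)\|^2dy. \tag{7}$$

Let $z_j$ be $I_j$ applied to $F(Z,y)=yZ$. Then $z_\omega=\sum_jz_j$ and $\mathbf D'z_l=I_l(u')+I_l(s')$.

Suppose $l\le j$. Applying (7) in each variable gives

$$
\begin{aligned}
\langle\mathbf Dz_j,I_l(u')\rangle^2&\le(10L)^2\sum_{Z,Z'}m_Zm_{Z'}\iint P_Z^\omega(y)P_{Z'}^\omega(y')\langle\mathbf DyZ,u'_{Z'}(y')\rangle^2dy'dy\\
&\le e(10L)^2\sum_{Z,Z'}m_Zm_{Z'}\int P_Z^\omega(y)\,\alpha_{ZZ'}(y)^2dy .
\end{aligned}
$$

The second line uses $\int PF^2\le(\int P|F|^{2L})^{1/L}$ for a probability density $P$, together with $P\le N$ and $N^{1/L}\le e$. Integrating over $\omega$ replaces $P_Z^\omega$ by one. Treating (7) in the same way, we obtain

$$\int_{\mathcal G}\langle\mathbf Dz_j,I_l(u')\rangle^2d\pi\le CL^2\Theta^2,$$

$$\int_{\mathcal G}\|I_l(s')\|^2d\pi\le CL\Theta^2,\qquad\int_{\mathcal G}\|\mathbf Dz_j\|^2d\pi\le CL(4+\Theta)^2 .$$

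By Cauchy–Schwarz,

$$\int_{\mathcal G}|\langle\mathbf Dz_j,\mathbf D'z_l\rangle|\,d\pi\le CL(\Theta+\Theta^2).$$

For $l>j$, the same bound follows by exchanging the two masks. We now sum over the $J^2$ pairs $(j,l)$. The complement of $\mathcal G$ contributes at most $\zeta\|\mathbf D\|\|\mathbf D'\|$. Letting $\zeta\to0$ gives

$$\int|\langle\mathbf Dz_\omega,\mathbf D'z_\omega\rangle|\,d\pi\le CL^3(\Theta+\Theta^2).$$

If $d(X,Y)=0$ and $X\ne0$, apply this to $(1+1/i)X$ and $Y$, and use Fatou's lemma as $i\to\infty$. The case $X=Y=0$ is trivial. Hence $\|\mathbf D^\top\mathbf D'\|_K\le CL^3(\Theta+\Theta^2)$, and (6) completes the proof. ∎

## C Proof of Lemma 3.11

Put $\xi_v=(B(v)-q)/\sqrt{q(1-q)}$. These variables are independent, with mean zero, variance one and $\xi_v^2\le1/q$. Let $\mathbf e\in\mathbb R^M$ be the constant unit vector and let $Q=I-\mathbf e\mathbf e^\top$. Centering removes the constant mean of the readings, so

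$$A=\sum_v\xi_vA_v,\qquad A_v=M^{-1/2}QC_v\Pi .$$

A pixel visits $M$ distinct sites. A site meets at most one pixel per reading, and at most $\tau$ in total. Therefore

$$\|C_v\|\le1,\qquad\sum_vC_v^\top C_v=MI,\qquad\Big\|\sum_vb_vC_v\Big\|_{\mathrm F}^2\le\tau\|b\|^2. \tag{8}$$

Set $\sigma^2=(\chi+(\tau+L)/q)/M$. By hypothesis, $\sigma L^{7/2}$ is at most a small constant times $\epsilon$. Decompose

$$
A^\top A-\Pi^\top\Pi=\underbrace{\sum_vA_v^\top A_v-\Pi^\top\Pi}_{\text{Part I}}+\underbrace{\sum_v(\xi_v^2-1)A_v^\top A_v}_{\text{Part II}}+\underbrace{\sum_{v\ne v'}\xi_v\xi_{v'}A_v^\top A_{v'}}_{\text{Part III}} .
$$

**Part I.** Its quadratic form is $-M^{-1}\sum_v\langle\mathbf e,C_v\Pi X\rangle^2$. By (8),

$$\sum_v\langle\mathbf e,C_vx\rangle^2=\sup_{\|b\|=1}\Big\langle\mathbf e,\sum_vb_vC_vx\Big\rangle^2\le\tau\|x\|_{\mathrm F}^2 .$$

Thus Part I has norm at most $\tau/M\le\sigma^2$. We also see that $\|\sum A_v^\top A_v\|\le1$.

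**Part II.** Let $0\preceq R_v\preceq I/M$ act on a space of dimension at most $e^{2L}$. Since $|\xi_v^2-1|\le1/q$ and $\mathbb E(\xi_v^2-1)^2\le1/q$, Theorem 3.5 gives

$$\Big\|\,\Big\|\sum_v(\xi_v^2-1)R_v\Big\|\,\Big\|_L\le C\Big(\sigma\Big\|\sum_vR_v\Big\|^{1/2}+\sigma^2\Big). \tag{9}$$

Taking $R_v=A_v^\top A_v$ bounds the $L$-th moment norm of Part II by $C\sigma$.

**Part III.** Define $T_v:V\to\mathcal F$ by $(T_vX)(k)=A_vkX$. Then $\|T_v\|^2\le1/M$, and Definition 3.8 gives $\|\sum T_vT_v^\top\|\le\chi/M\le\sigma^2$. Put

$$s^2=\max\Big\{1,\ \Big\|\sum_v\xi_v^2A_v^\top A_v\Big\|,\ \sigma^{-2}\Big\|\sum_v\xi_v^2T_vT_v^\top\Big\|\Big\}.$$

Two applications of (9) give $\|s^2\|_L\le C$.

The family $D_v=\xi_vA_v/s$ is $\sigma$-regular. The first and third conditions in (3) follow from the definition of $s$. The second follows from (8) and $\xi_v^2\le1/q$.

Define $s'$ and $D'_v$ from an independent copy $\xi'$. Apply Theorem 3.6 to the seminorm $\|\cdot\|_K$, and then Lemma 3.10 conditionally on $\xi,\xi'$. This gives

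$$\big\|\,\|\text{Part III}\|_K\big\|_L\le C\sigma L^{7/2}\|ss'\|_L\le C\sigma L^{7/2}.$$

Since $\eta\le1/2$, we have $\mathcal E(A)\le2\|A^\top A-\Pi^\top\Pi\|_K$. The three parts therefore give $\|\mathcal E(A)\|_L\le C\sigma L^{7/2}\le\epsilon/e$. By Markov's inequality, $\mathbb P[\mathcal E(A)>\epsilon]\le e^{-L}\le\delta$. ∎

## D Proof of Theorem 3.12

In ghost imaging, $C_{(m,i,j)}^\top f$ is $f_m$ times the indicator of pixel $(i,j)$. In the notation $[\,\cdot\,]$ of Appendix A, the left side of the inequality in Definition 3.8 is

$$\sum_m\|\Pi[f_m]\|_{\mathrm F}^2\le\sum_m\|[f_m]\|_{\mathrm F}^2 .$$

Let $\hat f_m(i)$ be the integral of $f_m$ against the $i$-th irreducible representation. By the Peter–Weyl theorem,

$$\|[f_m]\|_{\mathrm F}^2=\sum_im_i\|\hat f_m(i)\|_{\mathrm F}^2\le\mu\sum_id_i\|\hat f_m(i)\|_{\mathrm F}^2\le\mu\|f_m\|_{L^2}^2 .$$

Thus $\chi\le\mu$, and Lemma 3.11 applies.

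For the converse, which is due to [11], consider the map $X\mapsto(k\mapsto AkX)$. It intertwines $V$ with $M$ copies of the right regular representation. There the $i$-th irreducible representation has multiplicity $Md_i$. Injectivity therefore requires $m_i\le Md_i$ for all $i$. If $X\ne0$ lies in the kernel, the pair $(X,0)$ gives $\mathcal E(A)\ge1$. ∎

## E Proofs of Lemma 3.13 and Theorem 3.14

**The parameters $\eta$ and $N$.** Every $X\in V$ lies in $H^1(\mathbb R^D)$ and satisfies $\|\nabla X\|\le\Omega\|X\|$. The Poincaré inequality on each unit pixel gives

$$0\le\|X\|^2-\|\Pi X\|_{\mathrm F}^2\le\pi^{-2}\|\nabla X\|^2\le\pi^{-2}\Omega^2\|X\|^2 .$$

The derivative of $X$ under rotation about a fixed axis has norm at most $(W/2)\|\nabla X\|\le(W/2)\|X\|$. Hence rotations through an angle at most $1/W$ satisfy $\|k-I\|\le1/2$. They have Haar measure at least $cW^{-3}$.

**The overlap.** Let $\mathbb B$ be the ball. For $x\in\mathbb B$, let $v(m,x)$ be the site on which the pixel containing $x$ lies at reading $m$. The vector indexed by $v$ in Definition 3.8 is the orthogonal projection onto $V$ of

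$$F_v(x)=\int\sum_mf_m(k)\,\mathbf 1\{v(m,kx)=v\}\,dk,\qquad x\in\mathbb B .$$

We have

$$\sum_vF_v(x)^2=\iint\sum_{m,m'}f_m(k)f_{m'}(k')\,\mathbf 1\{v(m,kx)=v(m',k'x)\}\,dk\,dk' .$$

For fixed $x,m,k,k'$, the indicator is nonzero for at most one $m'$, and only if $kx$ and $k'x$ lie in the same row. Apply $ab\le(a^2+b^2)/2$ and symmetry, integrate over $x$, and substitute $x\mapsto k^{-1}x$. This gives

$$\chi\le\int_{\mathbb B}\big|\{k: kx\text{ lies in the same row as }x\}\big|\,dx. \tag{10}$$

Consider the sphere of radius $r\ge1$. The average of the integrand on it is the probability that two independent uniform points $x,x'$ of that sphere lie in the same row.

Let $a=\|x-x'\|/(2r)$, and let $b$ be the length of the component of $(x-x')/\|x-x'\|$ perpendicular to the flow. By rotation invariance, this direction is uniform and independent of $a$. For $D=2$, both $a$ and $b$ have distribution function $(2/\pi)\arcsin t$. For $D=3$, their distribution functions are $t^2$ and $1-\sqrt{1-t^2}$. All of these are at most $t^{D-1}$.

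Points in the same row satisfy $2rab\le\sqrt2$, and so $ab\le1/r$. For independent uniform variables $U_1,U_2$ on $[0,1]$,

$$\mathbb P[ab\le1/r]\le\mathbb P[U_1U_2\le r^{1-D}]=r^{1-D}\big(1+(D-1)\log r\big).$$

The sphere has area at most $Cr^{D-1}$. Thus (10) gives

$$\chi\le C+C\int_1^W(1+\log r)\,dr\le CW\log(eW).$$

This proves Lemma 3.13.

**Theorem 3.14.** We now have $L\le C\log(WM/\delta)$ and $\chi+(\tau+L)/q\le CWL/q$. The upper bound follows from Lemma 3.11.

The $s$-th radial Dirichlet eigenvalue is at most $(2\pi s/W)^2$. Equality holds for $D=3$. For $D=2$, the bound follows because the $s$-th positive zero of $J_0$ is less than $\pi s$. Hence the rotation-invariant objects form a subspace of dimension at least $\lfloor\Omega W/(2\pi)\rfloor$. For smaller $M$, this subspace meets $\ker A$ nontrivially. ∎

## F Proof of Corollary 3.15

Let $s(k,k')$ be the ratio in Definition 3.3, with $s=1$ when $kX=k'Y$.

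(a) By Markov's inequality, every coupling gives mass at most $\epsilon/t$ to the Borel set $\{|s-1|>t\}$. Apply Theorem 3.7.

(b) Every transport plan between $\nu_X$ and $\nu_Y$ lifts to a coupling: draw $k$ and $k'$ from their conditional laws given the two waveforms. Since $\sqrt s\ge1-|s-1|$,

$$\int\|AkX-Ak'Y\|\,d\pi\ge\sqrt{1-\eta}\;d(X,Y)\int\sqrt s\,d\pi\ge(1-\epsilon)\sqrt{1-\eta}\;d(X,Y).$$

For the upper bound, take $k'=kk_0$, where $k_0$ attains $d(X,Y)$. The mean squared transport cost is at most $(1+\epsilon)\,d(X,Y)^2$.

(c) For $u,s\ge0$, we have $|e^{-us}-e^{-u}|\le|s-1|$. Indeed, $x^s-x\le1-s$ for $x\in(0,1]$ and $s\le1$, and the case $s>1$ follows by using the exponent $1/s$.

Let $(X,\ell)$ and $(X',\ell')$ be independent draws from the population. By invariance, we may apply independent uniform poses to them. The product coupling then gives

$$\mathbb E|\kappa_{\rm ghost}(X,X')-\kappa_{\rm image}(X,X')|\le\epsilon .$$

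Writing the hinge loss as a maximum and applying the minimax theorem gives the dual formula

$$R_\lambda(\kappa)=\sup_{0\le\alpha\le1}\Big\{\mathbb E\alpha(X,\ell)-\frac1{4\lambda}\mathbb E\big[\alpha(X,\ell)\alpha(X',\ell')\,\ell\ell'\,\kappa(X,X')\big]\Big\}.$$

For every $\alpha$, changing the kernel changes this expression by at most $\epsilon/(4\lambda)$.

(d) Let $k_\theta$ be rotation through $\theta$, and let $\dot X\in V$ be the derivative of $k_\theta X$ at $\theta=0$. Then $\|\dot X\|\le W\|X\|/2$. Applying the distortion bound to $(\dot X,0)$ gives

$$\int_0^{2\pi}\|Ak_\theta\dot X\|\,d\theta\le2\pi\sqrt2\,\|\dot X\|\le\pi\sqrt2\,W\|X\| .$$

Let $F$ and $\hat F$ be the true and empirical distribution functions of the angle. Integration by parts against 1-Lipschitz test functions yields

$$\mathcal W_1(\hat\nu_X,\nu_X)\le\int_0^{2\pi}|\hat F(\theta)-F(\theta)|\,\|Ak_\theta\dot X\|\,d\theta .$$

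Since $\mathbb E|\hat F(\theta)-F(\theta)|\le1/(2\sqrt T)$, the claim follows. ∎
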